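# The Jacobian Hull Determines the Tolerable Length of Sensor Denial-of-Service Attacks for Agile Nonlinear Plants on Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a nonlinear plant can be kept safe while some or all of its sensors are denied. The plant has a bounded Jacobian and noise of size $\varepsilon$. The safe set is convex and limits the separation of trajectories to a width $b$, as every bounded set does. A backup link of rate $R\ge0$ may remain available. From the convex hull of the Jacobians, restricted to the directions hidden from the secured sensors, we define an exponent $\lambda_R$. We prove that every controller that survives attacks of length $T_a$ obeys $(\lambda_R+\varepsilon/b)T_a\le\log(Cb/\varepsilon)$, where $C$ depends only on the hull.

Suppose also that the plant is observable from its full output and *agile*: it can be moved between safe states arbitrarily fast, which requires an unbounded input set. Then attacks of unlimited length are tolerable at small noise if and only if $\lambda_R<0$. If $\lambda_R>0$, the longest tolerable attack is $(1+o(1))\log(1/\varepsilon)/\lambda_R$, and switching observers approach this limit. No hyperbolicity is assumed, and the plant may be chaotic.

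## I. Introduction

A Denial-of-Service (DoS) attack on sensors forces a controller to act on an estimate whose error may grow. If the attack lasts long enough, the state can leave its safe region. A designer therefore needs to know the longest attack that the plant can withstand under any control algorithm.

Stability under DoS has been studied for linear and nonlinear plants [2], [3] and under data-rate limits [4]. Feedback outages have been treated by optimal control [5] and by differential games [6]. Leudo, Garg, Sanfelice and Cardenas [1] combined a switching observer with barrier functions to keep a noise-free linear plant safe under attacks of bounded length. Their condition is sufficient only, and they name nonlinear dynamics, sensor noise and tighter bounds as future work. Later designs for sporadic or uncertain measurements [7], [8] also give sufficient conditions.

The main difficulty is necessity. In a nonlinear plant, instability of every safe trajectory does not imply loss of safety, because the uncertainty can be folded back into the safe set, as on a strange attractor. The same obstacle is known in the theory of data rates for set invariance. There, periodic orbits give upper bounds and volume growth gives lower bounds [10]. Exact formulas are known near equilibria [9], on uniformly hyperbolic control sets [11], and for special classes such as linear plants. Even under hyperbolicity, the lower bound of [12] subtracts an entropy term to account for folding, and is shown to be tight only in two extreme cases.

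In this paper we overcome this obstacle on convex safe sets. Our contributions are as follows.

- We prove an expansion theorem (Theorem 1). It implies that a flow on a convex domain, with Jacobians in a compact convex set $\mathcal A$, stretches every ball at least at the lower Lyapunov exponent of $\mathcal A$. There is no entropy correction.
- We deduce a nonasymptotic limit on the attack length (Theorem 2). It holds for every causal controller and input constraint, given a bounded Jacobian and a convex safe set of finite width.
- For plants that are also agile and observable, we design a switching observer that approaches this limit (Theorem 3). This gives the exact leading term of the tolerable length, a necessary and sufficient condition for surviving permanent attacks, and the critical backup rate (Theorem 4).

The attack model and the two-mode observer architecture come from [1]. Embedding differences of trajectories in a linear inclusion is the standard way to prove contraction [13]; Theorem 1 gives a bound in the opposite direction. Invariant cones are used to constrain nonlinear flows in [14], but we assume no cone. Lemma 2 uses the idea of closing a spectral gap by sending an expanded direction to a contracted one. That idea goes back to Mañé and was developed in [15] and, for the lower spectral radius, in [16]. Those works perturb the matrices. We keep $\mathcal A$ fixed and turn each gap that cannot be closed into an injective projection of the nonlinear flow. The controller uses familiar tools: vibrational control [17], and quantization along a periodic orbit [9], [10].

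**Notation.** We write $|\cdot|$ for Euclidean and induced norms, $\|\cdot\|$ for the supremum norm of a signal, and $\mathbb B$ for the closed unit ball. The pseudoinverse of $W$ is $W^+$. Logarithms are natural, and rates are in nats per unit time.

## II. Preliminaries

Let $\mathcal A$ be a nonempty compact convex set of real $k\times k$ matrices. Let $\mathcal M_\tau$ be the set of transition matrices over $[0,\tau]$ of
$$\dot e=A(t)e,\qquad A(t)\in\mathcal A\ \text{ measurable}.$$
The set $\mathcal M=\bigcup_{\tau\ge0}\mathcal M_\tau$ consists of invertible matrices, contains $I$, and is closed under products.

For $\tau>0$ and $M\in\mathcal M_\tau$, write the moduli of the eigenvalues of $M$ as $e^{\tau\chi_1}\ge\dots\ge e^{\tau\chi_k}$, and put
$$s_j(M,\tau)=\chi_1+\dots+\chi_j .$$
Each $|\chi_i|$ is at most $\max_{A\in\mathcal A}|A|$.

The exterior power $\wedge^jM$ is multiplicative in $M$. Its eigenvalues are the products of $j$ eigenvalues of $M$ with distinct indices, so its spectral radius is $e^{\tau s_j}$. Its norm is the product of the $j$ largest singular values of $M$.

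**Definition 1 (Hull exponent).** For $R\ge0$,
$$\lambda_R=\inf_{\tau>0,\ M\in\mathcal M_\tau}\ \max_{1\le j\le k}\frac{s_j(M,\tau)-R}{j}.\tag{1}$$
If $k=0$, we set $\lambda_R=-\infty$.

The maximum in (1) is the least $\lambda$ with $\sum_i\max\{\chi_i-\lambda,0\}\le R$. In particular, $\lambda_0=\inf\chi_1$ is the lower Lyapunov exponent of $\mathcal A$.

**Definition 2 (Transversal pair).** Matrices $X\in\mathbb R^{k\times j}$ and $Y\in\mathbb R^{j\times k}$ form a transversal pair of order $j$ if $\det(YMX)\ne0$ for all $M\in\mathcal M$.

The pair $(I,I)$ is transversal of order $k$. Pairs of lower order need not exist.

## III. Problem Formulation

### A. System Model

Consider the plant
$$\dot x=f(x,u)+w,\qquad y=h(x)+v,\tag{2}$$
with $x\in\mathbb R^n$ and $u$ in a closed set $\mathcal U\subset\mathbb R^m$. The maps $f$ and $h$ are $C^1$, and signals are measurable and locally bounded. Given a safe set $S$ and a point $x_0\in S$, noise of level $\varepsilon\in(0,1)$ means
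$$|x(0)-x_0|\le\varepsilon,\qquad\|w\|\le\varepsilon,\qquad\|v\|\le\varepsilon .$$

A *path* is a solution with $w=0$ that stays in $S$ on a compact time interval. Its transition matrix is that of the linearization along it. A *loop* is a path from $x_0$ to $x_0$.

**Assumption 1.** The set $S$ is open and convex, and $|\partial_xf|\le L$ on $S\times\mathcal U$.

**Assumption 2 (Finite width).** There is $b>0$ such that any two solutions with a common input, starting in $x_0+\mathbb B$ and with disturbances bounded by 1, are within distance $b$ for as long as both remain in $S$.

Assumption 2 holds whenever $S$ is bounded. The next assumption is used only in the design.

**Assumption 3.**

1. *(Agility.)* For all $a,a'\in S$ and $\tau>0$, some path of duration $\tau$ leads from $a$ to $a'$.
2. *(Observability.)* For each $\theta>0$ and compact $K\subset S\times\mathcal U$, there is $c$ such that any two solutions on $[0,\theta]$ with a common input and with $(x,u),(x',u)\in K$ satisfy
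$$|x(\theta)-x'(\theta)|\le c\big(\|h(x)-h(x')\|+\|w\|+\|w'\|\big).$$

Under Assumption 1, the difference $e=x-x'$ of two solutions in $S$ with a common input satisfies
$$\dot e=\bar A(t)e+w-w',\qquad|\bar A(t)|\le L,\tag{3}$$
where $\bar A(t)$ is the average of $\partial_xf(\cdot,u(t))$ over the segment between the two states.

**Remark 1.** All three assumptions hold for the triangular plants
$$\dot x_i=x_{i+1}+g_i(x_1,\dots,x_i)+w_i,\qquad 1\le i\le\nu,$$
with $x_i\in\mathbb R^m$, $x_{\nu+1}=u$ and $\mathcal U=\mathbb R^m$, under the following conditions. The safe set is $\{x:x_1\in Q\}$ with $Q$ bounded, open and convex; the $g_i$ are smooth with first derivatives bounded on $S$; and $h(x)$ includes $x_1$. For $\nu=1$, the smooth drift is arbitrary.

Agility holds because, without noise, $x$ corresponds bijectively to $(x_1,\dot x_1,\dots,x_1^{(\nu-1)})$, and any two such jets are joined by a smooth curve in $Q$ in any time.

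For observability, we claim that $|e(\theta)|\le c(\|e_1\|+\|w-w'\|)$ throughout $S$. Otherwise, normalization gives solutions of (3) with $|e(\theta)|=1$ whose first block and forcing tend to zero. They are uniformly Lipschitz, so a subsequence converges uniformly. Integrating the equations in order shows that every block of the limit vanishes, a contradiction. The same estimate gives Assumption 2 for $t\ge1$, and Gronwall's inequality gives it for $t\le1$.

### B. Attack Model

As in [1], the output splits into a secured part $y_s=h_s(x)+v_s$, possibly empty, and a vulnerable part that is unavailable during attacks. Each attack lasts at most $T_a$, consecutive attacks are at least $T_{na}>0$ apart, and an attack may start at time zero. The controller knows whether an attack is under way.

We also allow a *backup link* of rate $R\ge0$. The designer chooses $\Delta>0$. At times $\Delta,2\Delta,\dots$, an encoder that knows the past full output and attack times sends one of at most $e^{R\Delta}$ symbols to the controller. The case $R=0$ has no link and is the setting of [1].

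### C. Problem Statement

An encoder and a controller are arbitrary deterministic causal maps of the data they receive. They *tolerate* $T_a$ at level $\varepsilon$ if, for all admissible attacks and noise, closed-loop solutions exist, can always be continued for all time, and remain in $S$.

**Problem $(\star)$.** Determine the supremum $T^*(\varepsilon)$ of the tolerable lengths $T_a$ at small noise, and design controllers that approach it.

### D. Proposed Solution

Let $N$ be the largest subspace that is invariant under $\partial_xf(x,u)$ and annihilated by $Dh_s(x)$ for all $(x,u)\in S\times\mathcal U$. For a linear plant, this is the unobservable subspace of the secured output. Let $k=\dim N$, identify $N$ isometrically with $\mathbb R^k$, and let $\Pi$ be the orthogonal projection onto $N$. The *Jacobian hull* is
$$\mathcal A=\overline{\operatorname{conv}}\,\{\partial_xf(x,u)|_N:(x,u)\in S\times\mathcal U\}.$$
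Convexity of $S$ gives, in (3),
$$\bar A(t)N\subset N,\qquad\bar A(t)|_N\in\mathcal A,\qquad h_s(x)=h_s(x')\ \text{ if }e\in N.\tag{4}$$
We solve Problem $(\star)$ in terms of the exponent (1) of this hull.

## IV. A Limit for Every Controller

Subsections A and B apply to any set $\mathcal A$ as in Section II, with $k\ge1$.

### A. Analysis of Transversal Pairs

We first isolate the part of $\wedge^jM$ that transversal pairs can detect.

**Lemma 1.** *For $1\le j\le k$, there is a continuous function $q_j:\mathcal M\to[0,\infty)$ with the following properties.*

1. *$q_j(MM')\le q_j(M)q_j(M')$ and $q_j(M)\le|\wedge^jM|$.*
2. *For each transversal pair $(X,Y)$ of order $j$, there is $c$ with $|\det(YMX)|\le c\,q_j(M)$ on $\mathcal M$.*
3. *There are finitely many transversal pairs $(X_i,Y_i)$ of order $j$ with $q_j(M)\le\sum_i|\det(Y_iMX_i)|$ on $\mathcal M$. In particular, $q_j=0$ if no pair of order $j$ exists.*

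*Proof.* The linear span $\mathfrak A$ of $\{\wedge^jM:M\in\mathcal M\}$ is a finite-dimensional algebra. Each transversal pair of order $j$ defines a linear functional on it,
$$\ell_{X,Y}(Z)=(\wedge^jY)Z(\wedge^jX),$$
and $\ell_{X,Y}(\wedge^jM)=\det(YMX)$. Let $\mathfrak I\subset\mathfrak A$ be the common kernel of these functionals.

If $(X,Y)$ is transversal and $P\in\mathcal M$, then $(PX,Y)$ and $(X,YP)$ are transversal. Hence $\mathfrak I$ is a two-sided ideal. Define
$$q_j(M)=\operatorname{dist}(\wedge^jM,\mathfrak I)$$
in the operator norm.

Item 1 follows from the ideal property, and item 2 holds because $\ell_{X,Y}$ vanishes on $\mathfrak I$. Finitely many of the functionals already have common kernel $\mathfrak I$. The sum of their absolute values is a norm on $\mathfrak A/\mathfrak I$, so it is equivalent to the quotient norm. Rescaling the $Y_i$ gives item 3. ∎

The next result says that these functions always detect the growth prescribed by (1).

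**Lemma 2.** *For all $R\ge0$, $T>0$ and $M_0\in\mathcal M_T$, there is $j\in\{1,\dots,k\}$ with*
$$q_j(M_0)\ge e^{(R+j\lambda_R)T}.$$

*Proof.* Suppose not. Then, for some $\lambda<\lambda_R$, the set
$$\mathcal G=\{(M,\tau):\tau>0,\ M\in\mathcal M_\tau,\ q_j(M)<e^{(R+j\lambda)\tau}\text{ for all }j\}$$
is nonempty. The function $\Theta=s_1+\dots+s_k$ is bounded. Fix $\eta>0$ and choose $(M,\tau)\in\mathcal G$ with
$$\Theta(M,\tau)<\inf_{\mathcal G}\Theta+\eta/2.\tag{5}$$
Call $j\in\{1,\dots,k-1\}$ a *gap* if the exponents of $(M,\tau)$ satisfy $\chi_j-\chi_{j+1}>\eta$.

*Step 1: each gap gives a transversal pair.* Let $j$ be a gap, and let $\pi$ be the real spectral projection of $M$ for its $j$ eigenvalues of largest modulus. Write $\pi=XY$ with $YX=I_j$, and put $\mu=\det(YMX)$, so that $|\mu|=e^{\tau s_j}$.

The eigenvalue $\mu$ of $\wedge^jM$ is simple, with spectral projection $\wedge^j\pi$. All other eigenvalues have modulus less than $|\mu|e^{-\tau\eta}$. Thus, as $l\to\infty$,
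$$\wedge^jM^l=\mu^l\wedge^j\pi+O(|\mu|^le^{-l\tau\eta}).\tag{6}$$

Suppose that $\det(YPX)=0$ for some $P\in\mathcal M_\sigma$, and set
$$g_l=(M^lPM^l,\ 2l\tau+\sigma).$$
By Lemma 1.1 and the strict inequalities defining $\mathcal G$, we have $g_l\in\mathcal G$ for large $l$. Gelfand's formula gives $\limsup_l s_i(g_l)\le s_i(M,\tau)$ for every $i$. Since $\wedge^j(\pi P\pi)=0$, equation (6) also gives
$$|\wedge^j(M^lPM^l)|=O(|\mu|^{2l}e^{-l\tau\eta}).$$
Hence $\limsup_l s_j(g_l)\le s_j(M,\tau)-\eta/2$, which contradicts (5). So $(X,Y)$ is transversal.

*Step 2: bound at the gaps.* Since $YM^lX=(YMX)^l$, Lemma 1 gives $|\mu|^l\le c\,q_j(M)^l$ for all $l$. Therefore $|\mu|\le q_j(M)$, and
$$s_j(M,\tau)\le R+j\lambda.\tag{7}$$
The same argument with $X=Y=I$ proves (7) for $j=k$. It also holds for $j=0$, with $s_0=0$.

*Step 3: interpolation.* Consider two consecutive indices among $0$, the gaps and $k$. The exponents in the block between them differ from their mean by at most $k\eta$. So $s_j$ exceeds its linear interpolant on that block by at most $k^2\eta$. The right side of (7) is affine in $j$, and hence
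$$s_j(M,\tau)\le R+j\lambda+k^2\eta\qquad\text{for all }j.$$
By (1), $\lambda_R\le\lambda+k^2\eta$. This is false for small $\eta$. ∎

### B. Global Bound on Confined Volume

We can now state the first main result.

**Theorem 1 (Expansion).** *There is $C_0$, depending only on $\mathcal A$, with the following property. Let $T>0$, let $\Omega\subset\mathbb R^k$ be open with diameter at most $a$, and let $\psi:\Omega\to\mathbb R^k$ be a $C^1$ map whose image has diameter at most $d$. Suppose that, for all $z,z'\in\Omega$,*
$$D\psi(z)\in\mathcal M_T,\qquad\psi(z)-\psi(z')\in\{M(z-z'):M\in\mathcal M_T\}.\tag{8}$$
*Then, for every $R\ge0$,*
$$\operatorname{vol}\Omega\le C_0\,a^ke^{-RT}\sum_{j=1}^k\Big(\frac da\,e^{-\lambda_RT}\Big)^j.\tag{9}$$

*Proof.* Let $(X,Y)$ be transversal of order $j$, and fix $z_0\perp\operatorname{im}X$. On the open set $\{s\in\mathbb R^j:z_0+Xs\in\Omega\}$, consider
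$$F(s)=Y\psi(z_0+Xs).$$
By (8), $F(s)-F(s')=YMX(s-s')$ for some $M\in\mathcal M$. Transversality makes $F$ injective.

By change of variables, $\int|\det DF|\,ds$ is the volume of the image of $F$, which is at most $(2|Y|d)^j$. The projection of $\Omega$ onto $(\operatorname{im}X)^\perp$ has measure at most $(2a)^{k-j}$. Fubini's theorem gives
$$\int_\Omega|\det(YD\psi(z)X)|\,dz\le c_{X,Y}\,a^{k-j}d^j .$$
Summing over the finitely many pairs of Lemma 1.3, we obtain
$$\int_\Omega q_j(D\psi(z))\,dz\le C_0\,a^{k-j}d^j .\tag{10}$$

By Lemma 2, the $k$ sets $\{z:q_j(D\psi(z))\ge e^{(R+j\lambda_R)T}\}$ cover $\Omega$. Markov's inequality and (10) bound their volumes by the terms of (9). ∎

**Remark 2.** Take $R=0$ and let $\Omega$ be a ball of diameter $a$. Then (9) gives
$$\operatorname{diam}\psi(\Omega)\ge c\,a\,e^{\lambda_0T},$$
with $c>0$ depending only on $\mathcal A$. This applies to the flow of any time-varying vector field, for as long as the trajectories stay in a convex set on which the Jacobian lies in $\mathcal A$.

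### C. Bound on the Attack Length

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $k\ge1$. There is $C$, depending only on the Jacobian hull, such that every length $T_a$ that is tolerable at level $\varepsilon$ with a link of rate $R$ satisfies*
$$\Big(\lambda_R+\frac\varepsilon b\Big)T_a\le\log\frac{Cb}{\varepsilon}.\tag{11}$$

*Proof.* Put $T=T_a$ and $\delta=\varepsilon/b$. Consider one attack on $[0,T)$, with $v=0$ and initial states $x_0+z$, where $z\in N$ and $|z|<\varepsilon$.

We construct a closed-loop solution for each $z$, one link period at a time. We maintain the following property. Solutions that have produced the same symbols so far share their input and secured output, have $\|w\|\le\varepsilon$, and solve a common equation
$$\dot x=f(x,u(t))+\delta\,\Pi\big(x-\bar x(t)\big).\tag{12}$$

At the start of a period, group the solutions by the symbols delivered up to and including that time. In each group, choose one member and continue it in closed loop with $w=0$. Its input and state define $u$ and $\bar x$ on this period. Continue the other members by (12).

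While such a member stays in $S$, its difference from $\bar x$ stays in $N$, by (3) and (4). So it has the same secured output. As long as its disturbance is bounded by 1, Assumption 2 bounds that disturbance by $\delta b=\varepsilon<1$. By continuity, the bound $\varepsilon$ persists. The member is therefore an admissible closed-loop solution, so it cannot reach $\partial S$. It cannot escape to infinity either, since it stays within $b$ of $\bar x$. This completes the construction.

At most $e^{RT}$ symbol strings are delivered before time $T$, and each determines one equation (12). For each string, let $\Omega$ be the set of all $z\in N$ with $|z|<\varepsilon$ whose solution $x_z$ of that equation stays in $S$ on $[0,T]$. These sets are open in $N$ and cover the ball.

The continuity argument above applies to every $z\in\Omega$, so the points $x_z(T)$ are within $b$ of one another. By (3), (4) and the variational equation, the map
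$$\psi(z)=e^{-\delta T}\,\Pi x_z(T)$$
satisfies (8). Apply Theorem 1 with $a=2\varepsilon$ and $d=be^{-\delta T}$, and sum over the strings. With $\omega_k$ the volume of the unit ball of $\mathbb R^k$,
$$\omega_k\varepsilon^k\le C_0(2\varepsilon)^k\sum_{j=1}^k\Big(\frac b{2\varepsilon}e^{-(\lambda_R+\delta)T}\Big)^j .$$
The quantity in parentheses is thus bounded below by a positive constant depending only on $\mathcal A$. This is (11). ∎

## V. Switching Observer and Feedback Law Design

In Subsections A–E, Assumptions 1 and 3 hold, and we fix $\lambda\ge0$ with $\lambda>\lambda_R$.

### A. Construction of a Holding Loop

For a loop $(x^*,u^*)$ of duration $\tau$ with transition matrix $\Phi(t)$, put
$$H(t)=Dh_s(x^*(t)),\qquad W=\int_0^\tau\Phi^\top H^\top H\Phi\,dt .$$

**Lemma 3.** *There are a loop with $\ker W=N$ and a set $\mathcal P\subset N$ of at most $e^{R\tau}$ points such that every point of $\Phi(\tau)(N\cap\mathbb B)$ is within $\gamma/2$ of $\mathcal P$, where $\gamma=e^{\lambda\tau}$.*

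*Proof.* *Step 1: realizing products.* Let $P=e^{t_pA_p}\cdots e^{t_1A_1}$, with $t_i>0$, $A_i=\partial_xf(a_i,u_i)$ and $(a_i,u_i)\in S\times\mathcal U$. Prescribe any two endpoints in $S$.

Split each time $t_i$ into $l$ equal slots. In each slot, use the first fraction $1/l$ to move to $a_i$, and then apply the constant input $u_i$. Use the last fraction $1/l$ of the final slot to reach the prescribed endpoint. For large $l$ this is a path. Its Jacobian is bounded by $L$ during the moves, so it converges in $L^1$ to the piecewise constant signal defining $P$. Hence its transition matrix tends to $P$.

By step-function approximation and the Lie–Trotter product formula, every element of $\mathcal M_\sigma$, $\sigma>0$, is a limit of restrictions $P|_N$ with $\sum t_i=\sigma$.

*Step 2: an informative loop.* Every loop has $\ker W\supset N$. Choose a loop $\beta$ for which this kernel has least dimension, and suppose it contains some $e\notin N$. The transition matrix of $\beta$ maps $e$ to a vector $e'\notin N$.

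The vectors annihilated by $Dh_s(a)P$, for all $a\in S$ and all products $P$, form a subspace. It is invariant under all Jacobians and annihilated by all $Dh_s(a)$, so it lies in $N$. Thus $Dh_s(a)Pe'\neq0$ for some $a$ and $P$.

Append to $\beta$ a path to $a$ that approximates $P$, followed by a path back to $x_0$. This removes $e$ from the kernel, a contradiction. So $\beta$ has $\ker W=N$.

*Step 3: covering.* If $k=0$, take $\mathcal P=\{0\}$. Otherwise choose $\lambda'\in(\lambda_R,\lambda)$. By (1), Step 1 and continuity of eigenvalues, some loop has a transition matrix whose restriction to $N$ satisfies $s_j<R+j\lambda'$ for all $j$.

Follow $\beta$ by many turns of that loop. The result has $\ker W=N$ and, by Gelfand's formula,
$$|\wedge^j(\Phi(\tau)|_N)|\le e^{(R+j\lambda')\tau},\qquad1\le j\le k .$$
Let $\alpha_1\ge\dots\ge\alpha_k$ be the semiaxes of $\Phi(\tau)(N\cap\mathbb B)$. This ellipsoid is covered by $\prod_i\lceil2\sqrt k\,\alpha_i/\gamma\rceil$ cubes of circumradius $\gamma/2$. Either the product is one, or exactly $j\ge1$ factors exceed one and it is at most
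$$(4\sqrt k/\gamma)^j\alpha_1\cdots\alpha_j\le e^{R\tau}\big(4\sqrt k\,e^{(\lambda'-\lambda)\tau}\big)^j .$$
For large $\tau$, it is therefore at most $e^{R\tau}$. Let $\mathcal P$ be the set of centers. ∎

### B. Feedback Law Synthesis

Let $\rho,\varsigma\in(0,1]$ be small numbers, to be fixed in Lemma 5, and put $\Delta=\tau+\varsigma$. For small $\rho$, the input $u^*$ generates a path from each $a\in x_0+\rho\mathbb B$. By agility, we can extend that input by a move of duration $\varsigma$ that ends at $x_0$.

Continuous dependence and compactness give a finite list of these inputs, a compact set $K\subset S\times\mathcal U$ and a number $\bar r\in(0,\rho/2]$ with the following property.

**(P)** For each $\hat x\in x_0+\rho\mathbb B$, there is a listed input $\kappa(\hat x)$ under which every solution with $|x(0)-\hat x|\le\bar r$ and $\|w\|\le\bar r$ has $(x,u)\in K$ on $[0,\Delta]$ and $|x(\Delta)-x_0|\le\rho/2$.

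The controller works in cycles $[i\Delta,(i+1)\Delta]$. It starts cycle $i$ with an estimate $\hat x_i$ of $x_i:=x(i\Delta)$ and a radius $r_i$, and applies $\kappa(\hat x_i)$. For $i=0$, the true state is written $x(0)$, and $x_0$ always denotes the nominal point. With $e_i=x(i\Delta)-\hat x_i$, we will maintain
$$|\hat x_i-x_0|\le\rho,\qquad|e_i|\le r_i,\qquad\varepsilon\le r_i\le\bar r .\tag{13}$$

### C. Analysis under No Attacks

Put $\theta=\min\{T_{na},\Delta\}/2$. Call a cycle *clear* if it contains an attack-free interval of length $\theta$, and *blocked* otherwise.

**Lemma 4.** *There is $c_1$ such that, under (13), the input and the full output on any subinterval of cycle $i$ of length $\theta$ determine $x_{i+1}$ to within $c_1\varepsilon$.*

*Proof.* Select any solution over the cycle that has the applied input, stays in $K$, has $\|w\|\le\varepsilon$, and matches the measured output to within $\varepsilon$ on the subinterval. The true solution is one such choice, by (P). By Assumption 3.2, the selected and true solutions are within $4c\varepsilon$ at the end of the subinterval. By (3), they remain within $c_1\varepsilon$ until the end of the cycle. ∎

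### D. Analysis under Attacks

Measure time from the start of cycle $i$, and let $\xi$ be the noise-free solution from $\hat x_i$. The secured output gives the corrected prediction
$$\tilde x_{i+1}=\xi(\Delta)+\Phi(\tau)W^+\int_0^\tau\Phi^\top H^\top\big(y_s-h_s(\xi)\big)\,dt .$$

**Lemma 5.** *For sufficiently small $\rho$ and $\varsigma$, there is $c_2$ such that (13) implies*
$$|x_{i+1}-\tilde x_{i+1}-\Phi(\tau)\Pi e_i|\le r_i/4+c_2\varepsilon .$$

*Proof.* Apply (3) to $e=x-\xi$. On $[0,\tau]$, both solutions are within $O(\rho)$ of $x^*$. Hence the segment averages of $\partial_xf$ and $Dh_s$ converge uniformly to their values along the loop as $\rho\to0$. On $[\tau,\Delta]$, the transition matrix of (3) is $I+O(\varsigma)$, whichever move is used, because $|\bar A|\le L$. Therefore
$$e(\Delta)=\Phi(\tau)e_i+E,\qquad y_s(t)-h_s(\xi(t))=H(t)\Phi(t)e_i+E'(t)\quad(t\le\tau).$$
Here $|E|$ and $\|E'\|$ are at most $o(1)|e_i|+O(\varepsilon)$, where $o(1)\to0$ as $\rho,\varsigma\to0$. Substitute these expressions and use $W^+W=I-\Pi$. ∎

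The switching observer starts from $\hat x_0=x_0$ and $r_0=c_0\varepsilon$, with $c_0=1+8c_1+4c_2$. It has two modes.

- **After a clear cycle,** $\hat x_{i+1}$ is the estimate of Lemma 4, and $r_{i+1}=r_0$.
- **After a blocked cycle,** the encoder computes the estimate of Lemma 4 from its own data. It sends the point $p\in\mathcal P$ for which $\tilde x_{i+1}+r_ip$ is closest to that estimate. Then $\hat x_{i+1}=\tilde x_{i+1}+r_ip$ and $r_{i+1}=\gamma r_i$.

The encoder can reproduce all of the controller's variables, and it uses at most $e^{R\Delta}$ symbols. For $R=0$, the set $\mathcal P$ is a single point and no encoder is needed.

### E. Global Bound on Estimation Error

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and let $\lambda\ge0$ with $\lambda>\lambda_R$. There are a constant $C'$ and a compact set $K\subset S\times\mathcal U$, both independent of $\varepsilon$ and $T_a$, such that the design above keeps $(x,u)\in K$ for all time whenever*
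$$C'\varepsilon\,e^{\lambda T_a}\le1 .$$
*If $\lambda=0$ and $C'\varepsilon\le1$, this includes attacks that never end.*

*Proof.* A run of $l$ consecutive blocked cycles contains no attack-free interval of length $2\theta$. It therefore meets at most one attack, and
$$l\Delta\le T_a+4\theta\le T_a+2\Delta .$$
With $C'=c_0e^{2\lambda\Delta}/\bar r$, it follows that
$$r_0\le r_i\le c_0\varepsilon\,e^{\lambda(T_a+2\Delta)}\le\bar r\qquad\text{for all }i .$$
If $\lambda=0$, then $r_i=r_0$ for attacks of any length.

We prove (13) by induction. It holds for $i=0$. After a clear cycle, $|e_{i+1}|\le c_1\varepsilon\le r_0$. After a blocked cycle, Lemmas 3–5 give
$$|e_{i+1}|\le\frac{\gamma r_i}2+\frac{r_i}4+(c_2+2c_1)\varepsilon\le\gamma r_i ,$$
since $\gamma\ge1$ and $r_i\ge c_0\varepsilon$. In both cases, (P) gives $|\hat x_{i+1}-x_0|\le\rho/2+\bar r\le\rho$. Thus (13) always holds, and (P) keeps $(x,u)$ in $K$. ∎

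### F. The Tolerable Attack Length

Define
$$R^*=\inf_{\tau>0,\ M\in\mathcal M_\tau}\ \sum_{i=1}^k\max\{\chi_i,0\}.$$
We can now answer Problem $(\star)$.

**Theorem 4.** *Suppose Assumptions 1–3 hold. For every $T_{na}>0$ and $R\ge0$:*

1. *If $\lambda_R<0$, then $T^*(\varepsilon)=\infty$ for all small $\varepsilon$, and a permanent attack is tolerable. If $\lambda_R\ge0$, then $T^*(\varepsilon)<\infty$ for every $\varepsilon$.*
2. *If $\lambda_R>0$, then*
$$\lim_{\varepsilon\to0}\frac{T^*(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\lambda_R}.$$
3. *If $\lambda_R=0$, this ratio tends to infinity, and $T^*(\varepsilon)\le(b/\varepsilon)\log(Cb/\varepsilon)$ for small $\varepsilon$.*
4. *A permanent attack is tolerable at small noise if $R>R^*$, and at no noise level if $R<R^*$.*

*Proof.* If $\lambda_R<0$, apply Theorem 3 with $\lambda=0$. If $\lambda_R\ge0$, Theorem 2 gives the upper bounds. Theorem 3 gives $\liminf T^*(\varepsilon)/\log(1/\varepsilon)\ge1/\lambda$ for every $\lambda>\lambda_R$. This proves items 1–3.

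If $R>R^*$, some $(M,\tau)$ has $s_j<R$ for all $j$, so $\lambda_R<0$. If $R<R^*$, every $(M,\tau)$ has $s_j\ge R^*$ for some $j\ge1$, so $\lambda_R\ge(R^*-R)/k>0$. Item 4 now follows from item 1. ∎

The exponent has a closed form when the hull can turn directions freely.

**Corollary 1.** *Let $k\ge1$. If there is no transversal pair of order less than $k$, then*
$$\lambda_R=\frac1k\Big(\min_{A\in\mathcal A}\operatorname{tr}A-R\Big).$$
*For $k=2$, this holds whenever some matrix in $\mathcal A$ has nonreal eigenvalues.*

*Proof.* The term $j=k$ in (1) gives the lower bound. For the upper bound, apply Lemma 2 to $M_0=e^A$, where $A$ has least trace. Here $q_j=0$ for $j<k$, and $q_k(M_0)\le e^{\operatorname{tr}A}$. If $k=2$ and $A\in\mathcal A$ has nonreal eigenvalues, every scalar function $Ye^{tA}X$ vanishes at some $t\ge0$, so no pair of order one is transversal. ∎

**Remark 3.** Under Assumptions 1–3, neither the threshold nor the leading term depends on $T_{na}$. Chaotic confinement also gives no advantage in either: whatever any controller achieves is approached by repeating one holding loop, with brief corrective moves.

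## VI. Numerical Examples

Both examples are solved in closed form. They have $h(x)=x$ and unconstrained inputs, so Remark 1 applies.

### A. A Vehicle in Layered Wind

Let $z\in\mathbb R^2$ be the horizontal position and $s$ the altitude, with
$$\dot z=A(s)z+g(z)+u_z,\qquad\dot s=u_s,\qquad A(s)=\begin{bmatrix}2&-s\\ s&3.8s-1.8\end{bmatrix}.$$
Here $g$ is any smooth divergence-free field with $Dg(0)=0$. Let $S=\{|z|<1,\ 0<s<1\}$, and let only the altimeter be secured.

Then $N$ is the horizontal plane, the least trace in $\mathcal A$ is $0.2$, and $A(0.9)$ has nonreal eigenvalues. Corollary 1 gives $\lambda_R=0.1-R/2$. Without a link,
$$T^*(\varepsilon)\sim10\log(1/\varepsilon).$$
A permanent attack is tolerable at small noise exactly when $R>0.2$.

For $g=0$, every matrix in $\mathcal A$ has an eigenvalue with real part above $1.34$. Hovering therefore loses a factor of more than 13. A nearly optimal loop stays low for a time $t$ and then climbs until the error has rotated by a quarter turn. Indeed, both exponents of $e^{(\pi/2)A(1)}e^{tA(0)}$ equal $(0.1t+\pi)/(t+\pi/2)$, which tends to $0.1$.

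### B. A Volume-Contracting Plant

Consider the ring
$$\dot x_i=-x_i-3x_{i-1}-x_{i-1}^3+u_i,\qquad i\in\mathbb Z/3\mathbb Z,$$
with no secured sensor, on any bounded open convex set containing the origin. The divergence is $-3$, so growth of three-dimensional volume imposes no limit on the attack length.

Let $J$ be the cyclic shift. Every $A\in\mathcal A$ satisfies $-A\ge I+3J$ entrywise. Hence $M^{-1}\ge e^{(I+3J)\tau}$ entrywise for all $M\in\mathcal M_\tau$. This gives $\chi_3\le-4$ and $s_2=-3-\chi_3\ge1$.

The Jacobian at the origin has exponents $(1/2,1/2,-4)$. Thus $\lambda_R=(1-R)/2$ for $0\le R\le9$, and
$$T^*(\varepsilon)\sim\frac2{1-R}\log\frac1\varepsilon\qquad(0\le R<1).$$
A permanent attack is tolerable at small noise exactly when $R>1$.

## VII. Conclusion and Future Work

For plants with bounded Jacobian on convex safe sets of finite width, the Jacobian hull limits the length of sensor DoS attacks that any controller can tolerate. For plants that are also agile and observable, it determines the leading small-noise term of that length, whether a permanent attack can be survived, and the critical backup rate.

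Three questions remain open. With a prescribed input bound, Theorem 2 still holds, but we do not claim that it is tight. For a nonconvex safe set, it can be applied to the convex hull of the set, again without a matching design. Finally, our constants are not explicit, and we give no general algorithm for computing $\lambda_R$.
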